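# How to Learn Prices for Greedy Online Matching: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

*Agents with weak ordinal preferences arrive one at a time, and each must at once receive a favorite object among those in stock. We ask how closely a designer who knows nothing about demand can track the serial dictatorship that foresees every arrival. Suppose there are $m$ objects, each with at least $s$ units, and the arrival order is random. We give a strategyproof mechanism under which, with probability $1-\delta$, every agent does as well as under that dictatorship run on a $1-\epsilon$ share of the supply, provided $s\ge C\epsilon^{-3}\log^2(2m/\delta)$. The exponent is optimal. With i.i.d. arrivals from an unknown distribution and up to $s$ objects, every greedy mechanism needs $\epsilon=\Omega(s^{-1/3}/\log s)$. For i.i.d. arrivals, the loss falls to $s^{-1/2}$, up to logarithms, if either the distribution is known or the greedy constraint is dropped.* (JEL C78, D47, D83)

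## 1 Introduction

An agency that places children in homes cannot turn a child away in order to save a bed. Its only discretion lies in choosing among placements that suit the child equally well. Highsmith (2026) formalizes this *greedy allocation* constraint and shows that prices can guide the choice. His Sequential Equilibrium Mechanism (SEM) is asymptotically efficient when the arrival distribution is known, the market is regular, and a fixed market is replicated many times. He interprets its prices as a stand-in for an omniscient designer running Serial Dictatorship with Indifferences (SDI). He leaves finite-market performance open, and he asks whether SDI or Extended Probabilistic Serial (EPS) can be carried out online.

We study these questions for a designer who does not know the arrival distribution. Our criterion applies to each individual. An allocation is *$\epsilon$-accurate* if every agent does at least as well as under omniscient SDI with a $1-\epsilon$ share of each object's supply. Thus $\epsilon$ is the spare capacity that makes up for the lack of foresight.

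Our first result is the *Miniature Market Mechanism* (MMM). It feeds the reports it receives into a small copy of the market. The copy sells out sooner than the real market, and its sell-out times serve as prices. MMM is greedy and strategyproof, and it uses neither a prior nor the number of agents. Suppose there are $m$ objects with at least $s$ units each and the arrival order is random. Then, for every preference profile, MMM is $\epsilon$-accurate with probability $1-\delta$ once $s$ is of order $\epsilon^{-3}\log(2m)\log(3m/\delta)$ (Theorem 1). It also approximates EPS for every agent (Corollary 1).

The exponent three looks like an artifact. In online linear programming, learning prices once requires supply of order $\epsilon^{-3}$, and updating them reduces this to $\epsilon^{-2}$. Our second result is that no such improvement exists here. With i.i.d. arrivals and at most $s$ objects, every greedy mechanism fails to be $\epsilon$-accurate on some distribution unless $\epsilon=\Omega(s^{-1/3}/\log s)$ (Theorem 2). Moreover, it leaves $\Omega(s)$ agents unmatched whom the benchmark would place.

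Our third result identifies the cause (Theorem 3). For i.i.d. arrivals and $m\le s$, the smallest $\epsilon$ that can be guaranteed with probability tending to one is as follows, up to logarithmic factors.

| | Distribution known | Distribution unknown |
|---|---|---|
| Any online mechanism | $s^{-1/2}$ | $s^{-1/2}$ |
| Greedy mechanisms | $s^{-1/2}$ | $s^{-1/3}$ |

Neither ignorance nor the duty to serve each arrival changes the rate alone, but together they do.

### Literature Contribution

**Pseudomarkets.** Allocation with token money goes back to Hylland and Zeckhauser (1979). From Highsmith (2026) we take the greedy constraint, the SDI benchmark, declining budgets, demand for the cheapest favorite object, and tie-breaking by price shocks. Nguyen, Teytelboym, and Vardi (2023) learn pseudomarket prices from an initial sample in random order. They allow bundles, but they assume strict preferences, their mechanism is not greedy, and their supply requirement grows linearly in the number of types. Ours does not depend on the number of types.

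**Online Matching.** Devanur and Hayes (2009) learn prices once, and Agrawal, Wang, and Ye (2014) show the value of updating them. For total cardinal welfare in random order, supply $O(\epsilon^{-2}\log m)$ suffices (Kesselheim et al. 2014). Faw, Singla, and Wang (2026) nearly match this for nonidentical arrivals, given one sample of each. These algorithms may reject agents, and their guarantees concern a sum. Hsu et al. (2016) use uniform convergence to study how sample prices perform on new buyers. For the corresponding step we count subsets, in the spirit of Clarkson and Shor (1989). Measuring inefficiency in resources follows Debreu (1951). Caragiannis et al. (2016) study serial dictatorship with extra capacity and metric costs.

**Large Markets.** SDI is due to Svensson (1994), and Krysta et al. (2014) compute it by augmenting paths. Katta and Sethuraman (2006) introduce EPS, extending Bogomolnaia and Moulin (2001). For strict preferences, Che and Kojima (2010) show that random serial dictatorship approaches probabilistic serial, and Vijaykumar (2021) bounds the fluctuation of its cutoffs. With strict preferences serial dictatorship is already online, so our problem arises only with indifferences. Our lower bound uses moment matching, a technique from statistical estimation (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016).

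Section 2 gives the model and Section 3 develops the prices. Section 4 contains the mechanism and the lower bound. Section 5 relaxes each constraint in turn, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

1. **Objects.** There is a set $X$ of $m$ objects with integer supplies $S=(s_x)_{x\in X}$, and $s=\min_x s_x$. A null object $o\notin X$ has unlimited supply. For a vector $c$ and $U\subseteq X$, write $c(U)=\sum_{x\in U}c_x$.
2. **Agents.** Each of $N$ agents wants one object. The *type* of agent $i$ is a complete, transitive preference $\succeq_i$ on $X\cup\{o\}$.
3. **Arrivals.** Under *random order*, the types are arbitrary and the order is uniformly random. Under *i.i.d. arrivals*, types are drawn independently from a distribution $F$. Conditioning on the multiset of types reduces the second model to the first.

### 2.1 Mechanisms and Benchmark

An *online mechanism* knows $X$ and $S$, may randomize, and irrevocably assigns an object to each agent after hearing her report. It is *greedy* if she always receives a favorite among the objects in stock. Her report cannot change the stock she faces. Hence every greedy mechanism is strategyproof, and no agent envies a later arrival.

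An *SDI allocation for capacities $c$* is a feasible allocation that is best for the first arrival, subject to that best for the second, and so on. It is Pareto efficient for $c$, and each agent is indifferent among all such allocations. It uses later reports to resolve earlier indifferences.

**Definition 1.** An allocation is *$\epsilon$-accurate* if every agent weakly prefers it to an SDI allocation for capacities $\lfloor(1-\epsilon)S\rfloor$ and the same arrival sequence.

### 2.2 Why the Order Must Be Restricted

**Example 1.** Objects $x$ and $y$ have $s$ units each. Let $c=\lfloor(1-\epsilon)s\rfloor$. The first $c$ agents have $x\sim y\succ o$. A fair coin decides whether the next $c$ agents all accept only $x$ or all accept only $y$. The benchmark places everyone. An online mechanism that places the first group puts at least $c/2$ of them in one object. With probability at least one half, it then needs $3c/2\le s$. So no fixed $\epsilon<1/3$ can be guaranteed with high probability under arbitrary orders, however large $s$ is.

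## 3 Prices and the Large Market

### 3.1 Deadlines as Prices

Give the agents distinct arrival times $t_i>0$. A *deadline vector* is some $d\in[0,\infty]^X$, with $d_o=\infty$. Object $x$ is *affordable* at time $t$ if $t\le d_x$. This corresponds to price $1/d_x$ and budget $1/t$. Let $A_i(t;d)$ be the set of $i$'s favorite affordable objects. Her *demand* $D_i(t;d)$ consists of the members of $A_i(t;d)$ with the latest deadline.

Fix positive integer capacities $c$. The *closing procedure* starts with all objects open. Each arrival $i$ is *promised* the set $P_i$ of her favorite open objects. For $U\subseteq X$, let
$$g_t(U)=\#\{i:t_i\le t,\ P_i\subseteq U\}.$$
Call $U$ *tight* if $g_t(U)=c(U)$. After each arrival, every object in a tight set closes. Let $d_x$ be the closing time of $x$, or $\infty$ if it never closes. Then $P_i=A_i(t_i;d)$. A *level* is the set of objects that close at a given finite time.

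**Lemma 1.** *At all times, $g_t(U)\le c(U)$ for every $U$, and the set of closed objects is tight. The SDI allocations are exactly the feasible allocations that give each $i$ an object in $P_i$. In them, each level $L$ is filled by precisely the agents with $D_i(t_i;d)\subseteq L$.*

So the closing times can be observed online, although the allocation cannot. The next lemma locates them by testing other deadlines.

**Lemma 2.** *Let $e$ be a deadline vector. Choose $a(i)\in D_i(t_i;e)$ for each agent, and let $n_x=\#\{i:a(i)=x\}$.*

*(i) If $n_x<c_x$ for all $x\in X$, then $d\ge e$.*

*(ii) Let $T\in(0,\infty]$. If $n_x\ge c_x$ whenever $e_x<T$, then $d_x\le e_x$ whenever $e_x<T$.*

### 3.2 The Large Market

Our mechanisms create their own clock. They stamp the $k$th arrival with time $E_1+\dots+E_k$, where the $E_j$ are independent unit exponentials.

Under i.i.d. arrivals, extend the sequence indefinitely, which does not affect the first $N$ promises. The types then arrive as a Poisson process. Set $\nu=F$ and $T=\infty$.

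Under random order, divide all times by $E_1+\dots+E_{N+1}$. The agents' times become independent and uniform on $[0,1]$. Let $\nu(\theta)$ count the agents of type $\theta$, and set $T=1$. MMM uses only ratios of times, so this rescaling is confined to the analysis.

The *large market* runs the closing procedure with capacities $S$, each type $\theta$ flowing in at constant rate $\nu(\theta)$ on $(0,\infty)$. Denote its closing times by $\tau$. Under random order, this process up to time one is EPS. In particular, EPS gives agent $i$ an object at least as good as $y$ with probability $\min\{1,\max_{x\succeq_i y}\tau_x\}$.

**Lemma 3.** *There are lotteries $z(\theta,t)$ on $D_\theta(t;\tau)$ such that, for each $x\in X$,*
$$\int_0^\infty\sum_\theta\nu(\theta)z_x(\theta,t)\,dt\le s_x,\quad\text{with equality if }\tau_x<\infty.$$
*Let $d$ be the realized closing times for capacities $c$, and let $0<a\le\lambda$. Each of the following holds except with probability $m\exp(-a^2s/(3\lambda))$.*

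*(i) If $c\ge(\lambda+a)S$, then $d\ge\lambda\tau$.*

*(ii) If $c\le(\lambda-a)S$, then $d_x\le\lambda\tau_x$ whenever $\lambda\tau_x<T$.*

### 3.3 Tie-Breaking

Give each agent independent uniform shocks $\zeta_{ix}\in[0,1]$. When a level $L$ closes, assign its $c(L)$ agents within their demand sets, respecting capacities, so as to maximize the sum of shocks. The maximizer is almost surely unique. Let $W_x$ be the set of agents it assigns to $x$, with $W_x=\emptyset$ if $x$ never closes.

By linear programming duality there are *surcharges* $(q_x)_{x\in L}$ such that each of these agents receives a maximizer of $\zeta_{ix}-q_x$ in her demand set. Select them by a fixed measurable rule that uses only these agents' demand sets and shocks.

Any agent, inside or outside the procedure, *buys $x$ at time $t$* if $d_x<\infty$ and $x$ maximizes $\zeta_{iy}-q_y$ over $y\in D_i(t;d)$. Given her type and shocks, this depends only on the procedure up to time $d_x$.

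**Lemma 4.** *Run the procedure on a set $Q$ of agents. Let $J$ be a set of $r$ further agents, each of whom buys $x$ at her own arrival time at the resulting prices. If the procedure is run on $Q\cup J$ with $r$ extra units of $x$, then almost surely $J\subseteq W_x$.*

## 4 The Online Matching Problem

### 4.1 The Miniature Market Mechanism

Fix $\epsilon\in(0,1/2]$ and set
$$\eta=\frac{\epsilon}{10\ln(2m)},\qquad c_x=\lfloor\eta(1-\epsilon/2)s_x\rfloor .$$
The *miniature* is the closing procedure with capacities $c$, run on all reports. It allocates nothing. An agent who arrives at $t$ shops as if she had entered the miniature at $\eta t$.

*Algorithm: Miniature Market Mechanism.* When agent $i$ arrives:

1. If every object in $A_i(\eta t_i;d)$ has closed, make a *priced reservation* of the object she buys at time $\eta t_i$.
2. Otherwise, her promise satisfies $P_i\subseteq A_i(\eta t_i;d)$. Reserve $o$ if $o\in P_i$. If not, make an *unpriced reservation* of an object in $P_i$ that least increases $\Phi=\sum_x(3/2)^{\ell_x/c_x}$, where $\ell_x$ counts unpriced reservations of $x$.
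3. Give her the reserved object if it is among her favorites in the real stock. Otherwise give her any favorite in stock.
4. Add her to the miniature at time $t_i$, and compute surcharges if a level closes.

The only optimization involved is bipartite matching.

**Theorem 1.** *MMM is greedy and strategyproof. Let $\epsilon,\delta\in(0,1/2]$ and suppose*
$$s\ge 2560\,\epsilon^{-3}\ln(2m)\ln(3m/\delta).$$
*Under random order, for every $N$ and every preference profile, MMM is $\epsilon$-accurate with probability at least $1-\delta$.*

Two errors are being balanced. Reservations made before an object has a price use a share $O(\eta\log(2m))$ of it. Prices learned from a market of scale $\eta$ have relative error about $(\eta s)^{-1/2}$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose EPS with the full supply $S$ gives an agent an object at least as good as $y$ with probability $p$. Then MMM does so with probability at least $(1-\epsilon)p-\delta$.*

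### 4.2 The Cube Root Is Necessary

MMM never revises a price. The next theorem shows that revising prices cannot improve the exponent.

**Theorem 2.** *For all large $s$, there are $m\le s$ objects with minimum supply $s$, and a number of agents $N$, with the following property. For every greedy mechanism, even one that knows $N$, there is a distribution $F$ such that, under i.i.d. arrivals from $F$ and for*
$$0\le\epsilon\le\frac{1}{2000\,s^{1/3}\ln s},$$
*with probability $1-o(1)$ the mechanism leaves unmatched at least $s/20$ agents who strictly prefer their object under SDI with capacities $\lfloor(1-\epsilon)S\rfloor$. The $o(1)$ term depends only on $s$.*

Informally, the market has two sides. On each, a large stream of agents works down a list of about $1/h$ objects. Flexible agents are indifferent between corresponding objects on the two sides. Between consecutive objects on a list lie many *buffers*, each with its own local demand. On the good side some buffers have a little slack, which relieves the stream. On the bad side none do. Flexible agents should therefore go to the good side.

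The local demand rates on the two sides share many moments. As a result, the sides cannot be told apart during the first $h\approx s^{-1/3}$ share of the horizon. Flexible agents placed on the bad side in that period cause a shortfall that accumulates along the list. A designer free to ration could cover it from the buffers' spare capacity. A greedy designer has already handed those units to local agents.

### 4.3 Comparison to Existing Mechanisms

**SEM.** SEM allows known distributions that vary by period, which our results do not cover. Under random order, MMM needs no prior and no regularity. Its guarantee covers all realized assignments simultaneously, even when $m$ is much larger than $s$.

**SDI and EPS.** Theorem 1 and Corollary 1 give approximate online versions of both under random order. Example 1 shows that some restriction on arrivals is needed for SDI.

## 5 Extensions

We now relax the two constraints behind Theorem 2, one at a time.

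**Theorem 3.** *Assume i.i.d. arrivals from $F$, and let $\epsilon,\delta\in(0,1/2]$.*

*(i) If $s\ge12\epsilon^{-2}\ln(2m/\delta)$, there is a greedy mechanism that knows $F$ and is $\epsilon$-accurate with probability at least $1-\delta$.*

*(ii) For an absolute constant $C$, if $s\ge C\epsilon^{-2}\ln^2(m/(\epsilon\delta))$, there is an online mechanism, not required to be greedy or strategyproof, that does not know $F$ and is $\epsilon$-accurate with probability at least $1-\delta$.*

*(iii) For large $s$ and $\epsilon\le1/(20\sqrt s)$, there is a market with two objects and known $F$ in which every online mechanism fails to be $\epsilon$-accurate with probability at least an absolute positive constant.*

Parts (i) and (iii) use standard rounding and fluctuation arguments. Part (ii) runs miniatures of geometrically increasing sizes, each governing its own share of the supply. Small miniatures give rough prices early, and large ones give precise prices later. Because they disagree about when objects close, the mechanism sometimes withholds an object that is in stock.

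## 6 Conclusion

Under random order, spare capacity can substitute for knowledge of demand, agent by agent. When a market may have as many as $s$ objects, the required share under the greedy constraint is $s^{-1/3}$ up to logarithms. For i.i.d. arrivals, either a correct prior or the freedom to ration reduces it to $s^{-1/2}$.

Our constants are not optimized, and the theorems say nothing about very small supplies. The lower bound uses a number of objects that grows with $s$. The exact dependence on $m$, including the logarithmic factors, remains open.

## A Proof Appendix

We use the following Chernoff bounds. Let $n$ be Poisson or a sum of independent indicators, and let $0<b\le M$. If $E[n]\le M$, then $\Pr(n\ge M+b)\le e^{-b^2/(3M)}$. If $E[n]\ge M$, the same bound holds for $\Pr(n\le M-b)$.

### Proof of Lemma 1

The count $g_t(U)$ rises only when $U$ contains a new promise. Such a $U$ contains an open object, so it was not tight. Hence $g_t(U)\le c(U)$, and tight sets stay tight. Since $g_t$ is supermodular and $c$ is additive, a union of tight sets is tight.

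By Hall's theorem, all promises can be kept at once. If the promises made before $i$ are kept, earlier agents fill the closed objects. Then $i$ can get nothing better than $P_i$, and anything equally good that she can get lies in $P_i$. Induction identifies the SDI allocations.

Let $C^-$ and $C^+$ be the closed sets just before and just after $L$ closes. Each is filled by the agents whose promises it contains. So $L$ is filled by those with $P_i\subseteq C^+$ and $P_i\not\subseteq C^-$. This is the condition $D_i(t_i;d)\subseteq L$, and for these agents $D_i(t_i;d)=P_i\cap L$. ∎

### Proof of Lemma 2

(i) Suppose not. Let $u=\min\{d_x:d_x<e_x\}$, $C=\{x:d_x\le u\}$, and $U=\{x\in C:e_x>u\}\ne\emptyset$. Since $g_u(C)=c(C)$ and $g_u(C\setminus U)\le c(C\setminus U)$, at least $c(U)$ agents have $t_i\le u$, $P_i\subseteq C$, and $P_i\cap U\neq\emptyset$.

Take such an agent. By minimality of $u$, every object affordable at $t_i$ under $e$ is affordable under $d$. The objects in $P_i\cap U$ are affordable under $e$. Therefore
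$$P_i\cap U\subseteq A_i(t_i;e)\subseteq P_i\subseteq C.$$
As $a(i)$ has the latest $e$-deadline in $A_i(t_i;e)$, it lies in $U$. Thus $n(U)\ge c(U)$, a contradiction.

(ii) Suppose not. Let $u=\min\{e_x:e_x<d_x\}<T$, $U=\{x:e_x=u<d_x\}$, and $C=\{x:d_x\le u\}$. Take an agent with $a(i)\in U$, so that $t_i\le u$. Every object affordable at $t_i$ under $d$ is affordable under $e$, and $a(i)$ is affordable under both. Hence $a(i)\in P_i\subseteq A_i(t_i;e)$.

Each $y\in P_i$ thus has $e_y\le u$, and so $y\in U\cup C$ by minimality of $u$. Since $a(i)\notin C$, we obtain
$$g_u(U\cup C)\ge g_u(C)+n(U)\ge c(U\cup C).$$
Then $U$ closes by time $u$, a contradiction. ∎

### Proof of Lemma 3

In the large market, $g_t(U)=\int_0^t\nu\{\theta:A_\theta(u;\tau)\subseteq U\}\,du$. The closing times cut $(0,\infty)$ into at most $m+1$ phases. As in Lemma 1, $g_t(U)\le S(U)$ and the closed sets are tight.

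Assign $o$ whenever it is a favorite. This covers every type of positive mass in the unbounded phase, since $g_t(X)$ is bounded. Apply the fractional Hall theorem to the finitely many remaining pairs of a type and a phase. Each closed set is filled by the mass whose favorites it contains. So all mass goes to its demand set, and every object that closes is filled. This gives $z$.

Now draw $a(i)$ independently from $z(\theta_i,t_i/\lambda)$, where $\theta_i$ is $i$'s type. Then $a(i)\in D_i(t_i;\lambda\tau)$. The count $n_x$ is Poisson or a sum of independent indicators. Its mean is at most $\lambda s_x$, with equality if $\lambda\tau_x<T$. Both statements follow from the Chernoff bounds and Lemma 2. ∎

### Proof of Lemma 4

We show by induction over arrivals that the two runs have the same closed sets through the old closing time $d_x$. Suppose they agree so far. Then agents in $Q$ receive the same promises, and every promise to an agent in $J$ contains $x$. The slack $c(U)-g_t(U)$ is therefore unchanged if $x\notin U$, and is weakly larger in the new run if $x\in U$. So every set that is tight in the new run is tight in the old.

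Conversely, the old closed set is tight in the new run. Before $d_x$, this is because it omits $x$. At $d_x$, it contains all $r$ promises to $J$, because $x$ has the latest deadline in each. These promises offset the $r$ extra units.

Thus $x$ has the same level in both runs, and its agents are the old ones together with $J$. Extend the old assignment by giving $x$ to everyone in $J$. This fills the new capacities, and each agent maximizes $\zeta_{iy}-q_y$ at the old surcharges. It therefore maximizes the sum of shocks. Uniqueness gives $J\subseteq W_x$. ∎

Two further lemmas are needed for Theorem 1. The first is the potential argument of Aspnes et al. (1997).

**Lemma A.1.** *If any subsequence of the promises is assigned by the rule in Step 2, then $\ell_x\le2.5\ln(2m)\,c_x$ for all $x\in X$.*

**Proof.** Stop at any time, and let $\ell$ and $\Phi$ take their current values. By Lemma 1, some assignment $a(i)\in P_i$ uses each $x$ at most $c_x$ times. Since $(3/2)^{1/c_x}-1\le1/(2c_x)$, choosing $x=a(i)$ for agent $i$ would have raised the potential by at most $(3/2)^{\ell_x/c_x}/(2c_x)$. The rule raised it by no more. Summing gives $\Phi-m\le\Phi/2$. So $\ell_x/c_x\le\log_{3/2}(2m)\le2.5\ln(2m)$. ∎

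**Lemma A.2.** *Suppose each agent reserves a favorite object from a menu, the menus shrink over time, and each $x$ is reserved at most $s_x$ times. Then Step 3 gives every agent an object at least as good as her reservation.*

**Proof.** We show by induction that each reserved object is in stock. Let $i$ reserve $x$. An earlier agent who received $x$ without reserving it had her own reservation in stock, so she strictly preferred $x$ to it. This is impossible, since $x$ was on her menu. So the number of units of $x$ already given out is at most the number of earlier reservations, which is below $s_x$. ∎

### Proof of Theorem 1 and Corollary 1

Step 3 makes MMM greedy, hence strategyproof. The supply condition says that $\epsilon^2\eta s\ge256\ln(3m/\delta)$. In particular, $\epsilon\eta s\ge512$. Take the arrival times to be independent and uniform on $[0,1]$. Let $Y_x$ count the priced reservations of $x$.

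**Claim 1:** For each integer $r\ge1$, we have $E\binom{Y_x}{r}\le\eta^{-r}\binom{c_x+r}{r}$.

Fix a set $J$ of $r$ agents. Condition on all shocks and on the times of the agents outside $J$, and run the miniature without $J$. For $i\in J$, let $B_i\subseteq[0,1]$ be the set of times at which $i$ buys $x$ at those prices, and let $|B_i|$ be its length.

If everyone in $J$ makes a priced reservation of $x$, they all arrive after $x$ closes. The actual miniature then agrees with the one without $J$ through that closing. Hence $\eta t_i\in B_i$ for all $i\in J$. The conditional probability of this is at most
$$\prod_{i\in J}\frac{|B_i|}{\eta}=\eta^{-r}\Pr(t_i\in B_i\text{ for all }i\in J).$$
By Lemma 4, the last event implies $J\subseteq W_x^+$, where $W_x^+$ is computed from all $N$ agents with $r$ extra units of $x$. This set does not depend on $J$ and has at most $c_x+r$ members. Remove the conditioning and sum over $J$.

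**Claim 2:** With probability at least $1-\delta/3$, each $x$ is reserved at most $s_x$ times.

Take $r=\lfloor\epsilon\eta s_x/16\rfloor\ge\epsilon\eta s_x/32$ and $k=(1-\epsilon/4)s_x$. Claim 1 and Markov's inequality give
$$\Pr(Y_x>k)\le\left(\frac{c_x+r}{\eta(k-r)}\right)^r\le\left(\frac{1-7\epsilon/16}{1-5\epsilon/16}\right)^r\le e^{-\epsilon r/8}\le\frac{\delta}{3m}.$$
By Lemma A.1, there are at most $\epsilon s_x/4$ unpriced reservations of $x$. A union bound proves the claim.

**Claim 3:** Let $\lambda=1-3\epsilon/4$, and let $d^*$ be the benchmark's closing times. With probability at least $1-2\delta/3$, we have $d\ge\eta\lambda\tau$, and $d^*_x\le\lambda\tau_x$ whenever $\lambda\tau_x<1$.

We have $c\ge(\eta\lambda+\eta\epsilon/8)S$. Apply Lemma 3(i) with parameters $(\eta\lambda,\eta\epsilon/8)$ and Lemma 3(ii) with parameters $(\lambda,\epsilon/4)$. The failure probabilities are at most $me^{-\epsilon^2\eta s/192}$ and $me^{-\epsilon^2s/48}$.

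**Conclusion.** Suppose the events in Claims 2 and 3 occur. Agent $i$ reserves a favorite from the shrinking menu $\{y:d_y\ge\eta t_i\}$. By Lemma A.2,
$$i\text{ receives an object at least as good as every }y\text{ with }t_i\le\lambda\tau_y.\tag{1}$$
Her benchmark object $y$ satisfies $t_i\le\min\{1,d_y^*\}\le\lambda\tau_y$. This proves the Theorem.

By (1), she receives an object at least as good as a given $y$ with probability at least $\min\{1,\lambda\max_{x\succeq_iy}\tau_x\}-\delta$. This proves the Corollary. ∎

### Proof of Theorem 2

Set
$$R=\lceil\log_2s\rceil,\qquad K=\lceil10Rs^{1/3}\rceil,\qquad h=1/K,\qquad T_k=1+kh\quad(0\le k\le K).$$
The market consists of $R$ disjoint blocks, each with two sides. A side has *main objects* $x_0,\dots,x_K$ and sets $Z_0,\dots,Z_{K-1}$ of $4RK$ *buffers* each. Object $x_0$ has supply $Ks$, and all others have supply $s$. Thus $m=O(R^2K^2)\le s$ for large $s$.

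In each block, independently choose one side uniformly to be *good*, and call the other *bad*. For each buffer $b$, independently draw $\xi_b$ from the law of $\mathrm{Binomial}(2R,1/2)-R$. Condition it to be even on a good side and odd on a bad side.

The following types arrive as independent Poisson processes. Unlisted objects are worse than $o$.

- *Stream agents*, one type per side, arrive at rate $Ks$. They rank $x_0\succ Z_0\succ x_1\succ\dots\succ Z_{K-1}\succ x_K\succ o$ and are indifferent within each $Z_k$.
- *Flexible agents*, one type per block and $k\in\{1,\dots,K\}$, arrive at rate $s/2$. They are indifferent between the block's two objects $x_k$ and prefer them to $o$.
- *Local agents*, one type per buffer $b\in Z_k$, have $b\succ o$ and arrive at rate $(s/T_k)(1-2h+5h\xi_b^2)$.

Given $\xi$, the sequence of types is i.i.d. from the normalized rates. The total rate is at most $3s^2$. So with $N=10s^2$, the first $N$ agents include all arrivals up to time 2 with probability $1-o(1)$.

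Below, "with high probability" means $1-o(1)$, uniformly over mechanisms. We apply the Chernoff bounds polynomially many times in $s$, each time with failure probability $\exp(-\Omega(h^2s))$, where $h^2s=\Theta(s^{1/3}/\log^2s)$.

**Claim 1:** For any two choices of the good sides, the laws of the arrivals up to time $h$ are at total variation distance $o(1)$.

Only the local agents matter. Given their counts, their times are uniform, so it suffices to compare counts. For $b\in Z_k$, the count is Poisson with mean $\mu+V$, where
$$\mu=hs(1-2h)/T_k,\qquad V=5h^2s\xi_b^2/T_k.$$
Write $V_0,V_1$ for $V$ under even and odd $\xi_b$, and $p_0,p_1$ for the resulting laws of the count.

Every polynomial $f$ of degree below $2R$ satisfies $\sum_j(-1)^j\binom{2R}{j}f(j)=0$. So each parity has probability $1/2$, and $E[V_0^l]=E[V_1^l]$ for $l<R$. Moreover, $V\ge0$ and
$$V^2/\mu\le50h^3sR^4\le R/20.$$
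Let $\pi_v$ be the Poisson law with mean $\mu+v$. Direct summation gives $\sum_n\pi_v(n)\pi_w(n)/\pi_0(n)=e^{vw/\mu}$. Expanding the exponential and using $l!\ge(l/e)^l$,
$$\sum_n\frac{(p_0(n)-p_1(n))^2}{\pi_0(n)}=\sum_{l\ge R}\frac{(E[V_0^l]-E[V_1^l])^2}{l!\,\mu^l}\le\sum_{l\ge R}\frac{(R/20)^l}{l!}\le\sum_{l\ge R}7^{-l}.$$
By Cauchy–Schwarz, the total variation distance between $p_0$ and $p_1$ is at most $7^{-R/2}\le s^{-1.4}$. There are at most $s$ buffers, with independent counts given the good sides. The claim follows.

**Claim 2:** With high probability, in some block the mechanism gives bad-side main objects to at least $s/5$ flexible agents by time $h$.

With high probability, by time $h$ each block has between $2s/5$ and $s-1$ flexible arrivals, and each side has fewer than $Ks$ stream arrivals. The stream agents then all take $x_0$, and greediness places every flexible agent.

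In each block, call the side that receives more flexible agents *heavy*, breaking ties in a fixed way. The list of heavy sides depends only on the arrivals up to $h$ and the mechanism's randomness. By Claim 1, it equals the list of good sides with probability at most $2^{-R}+o(1)$.

**Claim 3:** With high probability, in every block as in Claim 2, all bad-side objects are sold out by $t^*=2-h/10$.

A bad-side buffer in $Z_k$ has $\xi_b^2\ge1$. Its expected number of local arrivals by $T_k-h$ is at least $s(1+3h)(1-h)\ge s(1+h)$. So with high probability, greediness sells out every such buffer by $T_k-h$.

Also with high probability, the number of arrivals from each stream in $(0,t^*]$, and in each interval $(T_k-h,t^*]$, is within $s/20$ of its mean.

Assume these events, and suppose some bad-side object remains at $t^*$. Then every agent of the bad-side stream up to $t^*$ was placed. There are two cases.

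*Case 1: none of them received a buffer.* They number at least $2Ks-s/10-s/20$. But at most $2Ks-s/5$ main units were left for them, a contradiction.

*Case 2: one of them received a buffer.* Let $k$ be the largest index of such a buffer. It was assigned by time $T_k-h$, when all objects ranked above $Z_k$ were already sold out. After $T_k-h$, the set $Z_k$ is sold out too. By maximality of $k$, all stream agents in $(T_k-h,t^*]$ received objects among $x_{k+1},\dots,x_K$. These agents number at least $(K-k)s+9s/10-s/20$, while the objects have $(K-k)s$ units. This is again a contradiction.

**Claim 4:** With high probability, for every $\epsilon\le h/100$, the benchmark gives every bad-side stream agent who arrives by $2-h/25$ an object she prefers to $o$.

Call a buffer *slack* if $\xi_b=0$. A good-side buffer is slack with probability $2\binom{2R}{R}4^{-R}\ge1/(2R)$. So with high probability every good-side $Z_k$ has at least $K$ slack buffers. Condition on such a $\xi$.

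Let $\lambda=1-h/50$. Give $x_k$ the deadline $\lambda T_k$ on both sides. Give slack buffers in $Z_k$ the deadline $\lambda T_{k+1}$, and all other buffers the deadline zero. Select from the resulting demands as follows.

- Each stream chooses its $x_0$ until time $\lambda$. The expected load is $\lambda Ks$.
- During $(\lambda T_k,\lambda T_{k+1}]$, the bad-side stream chooses its $x_{k+1}$. The expected load is $\lambda s$.
- In the same interval, the good-side stream chooses a uniformly random slack buffer in $Z_k$. Each receives expected load at most $\lambda hs$.
- Local agents of a slack buffer choose it until its deadline. They add at most $\lambda s(1-2h)(1+h)\le\lambda s(1-h)$.
- Flexible agents choose the good-side $x_k$ until its deadline. The expected load is $\lambda T_ks/2\le\lambda s$.

Everyone else chooses $o$. Each load $n_x$ is Poisson with mean at most $\lambda s_x$. So with high probability $n_x<\lfloor(1-h/100)s_x\rfloor$ for all $x$. By Lemma 2(i), the benchmark keeps each $x_K$ open until $2\lambda=2-h/25$. Lemma 1 gives the claim.

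**Conclusion.** Each stream has $0.06s$ expected arrivals in $(2-h/10,\,2-h/25]$, and hence at least $s/20$ with high probability. On the bad side of the block from Claim 2, the mechanism leaves all of them unmatched and the benchmark places all of them. This holds with probability $1-o(1)$ on average over $\xi$, so it holds for some fixed $\xi$, which defines $F$. Finally, $h/100\ge1/(2000s^{1/3}\ln s)$ for large $s$. ∎

### Proof of Theorem 3

**Part (i).** Let $\lambda=1-\epsilon/2$. Reserve for agent $i$ an independent draw from $z(\theta_i,t_i/\lambda)$, and apply Step 3. The number of reservations of $x$ is Poisson with mean at most $\lambda s_x$. It exceeds $s_x$ with probability at most $e^{-\epsilon^2s/12}$. By Lemma 3(ii), $d^*\le\lambda\tau$ except with probability $me^{-\epsilon^2s/12}$. Now apply Lemma A.2 with the menus $\{y:\lambda\tau_y\ge t_i\}$.

**Part (ii).** Choose shares $\eta_1,\dots,\eta_n$ with
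$$\eta_2=\eta_1,\qquad \eta_j=\tfrac12\sum_{l<j}\eta_l\quad(j\ge3),\qquad\sum_j\eta_j=1-\epsilon/2.$$
Increasing $n$ by one divides $\eta_1$ by $3/2$. So we can choose $n$ such that
$$\frac{\epsilon}{15\ln(2m)}\le\eta_1\le\frac{\epsilon}{10\ln(2m)}.$$
Run $n$ miniatures on all reports. Miniature $j$ has capacities $c^j=\lfloor\eta_jS\rfloor$ and closing times $d^j$.

Consider an agent with indifference classes $I_1\succ I_2\succ\cdots$. Let $u_j(k)$ be the largest $d^j_y$ over $y\in I_1\cup\dots\cup I_k$, with $u_j(0)=0$. During $(u_j(k-1),u_j(k)]$, her demand in miniature $j$ is a constant subset of $I_k$. Lay these intervals end to end in lexicographic order of $(k,j)$, stopping at the first infinite one. Interval $(k,j)$ then ends at
$$G(k,j)=\sum_{l\le j}u_l(k)+\sum_{l>j}u_l(k-1).$$
If she arrives at $t$, take the first $(k,j)$ with $t\le G(k,j)$. This can be decided at $t$, since each term either is known or is at least $t$.

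- If $u_j(k)<t$, make a priced reservation of the object she buys at time $u_j(k)$ in miniature $j$.
- If $u_j(k)\ge t$ and $j=1$, her promise in miniature 1 lies in $I_k$, because $u_1(k-1)<t$. Reserve from it by Step 2.
- Otherwise, reserve $o$.

She receives her reservation if it is in stock, and $o$ if not.

Let $\Lambda=\ln(m/(\epsilon\delta))$ and $\gamma_j=C'\sqrt{\Lambda/(\eta_js)}$. We have $\ln n=O(\Lambda)$ and $\sum_j\sqrt{\eta_j}=O(1)$. Take $C'$ large, and then $C$ large in terms of $C'$. This ensures
$$\gamma_j\le1/4,\qquad\gamma_j\eta_js\ge2,\qquad\sum_j\gamma_j\eta_j\le\epsilon/20.$$
It also ensures that any $O(mn)$ events, each of probability $\exp(-\Omega(\gamma_j^2\eta_js))$, have total probability at most $\delta/3$.

**Claim 1:** With probability at least $1-2\delta/3$, every reservation is at least as good as the agent's benchmark object.

By Lemma 3, with this probability $d^*\le(1-3\epsilon/4)\tau$ and
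$$(1-\gamma_j)\eta_j\tau\le d^j\le(1+\gamma_j)\eta_j\tau\quad\text{for all }j.$$
Write $\tau(k)$ for the largest $\tau_y$ in the agent's first $k$ classes. If she falls in interval $(k,j)$ with $j\ge3$, then
$$t>\sum_{l<j}u_l(k)\ge\tfrac34\cdot2\eta_j\,\tau(k)\ge u_j(k).$$
If $j=2$, then $t>u_1(k)=u_2(k)$. So the third case never occurs, and her reservation lies in $I_k$. If her benchmark object lies in $I_{k^*}$, then
$$t\le(1-3\epsilon/4)\tau(k^*)\le\sum_j(1-\gamma_j)\eta_j\,\tau(k^*)\le G(k^*,n).$$
Hence $k\le k^*$.

**Claim 2:** With probability at least $1-\delta/3$, each miniature $j$ makes at most $(1+5\gamma_j)\eta_js_x$ priced reservations of each $x$.

Fix $j$ and $x$, and drop the index $j$. The triples of time, type, and shocks form a Poisson process. Let $M$ be the intensity measure of the set of triples that buy $x$ at the miniature's prices.

We use the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). For a Poisson process $\Pi$ with intensity $\mu$ and measurable $f\ge0$, it states that
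$$E\int f(w;\Pi)\,\mu^{r}(dw)=E\sum_w f(w;\Pi\setminus w),$$
where the sum runs over ordered $r$-tuples of distinct points of $\Pi$.

So $E[M^r]$ is the expected number of ordered $r$-tuples of agents who all buy $x$ at the prices computed without them. By Lemma 4, all such tuples lie in one set of size at most $c_x+r$. Hence $E[M^r]\le(c_x+r)^r$. With $r=\lceil\gamma\eta s_x\rceil$, Markov's inequality gives
$$\Pr\big(M>(1+4\gamma)\eta s_x\big)\le(1+\gamma)^{-r}=e^{-\Omega(\gamma^2\eta s)}.$$

Let $Y_t$ count this miniature's priced reservations of $x$ up to time $t$. An agent's reservation depends only on her own triple and the strict past. So $Y_t$ has a continuous compensator $H_t$, equal to the intensity measure of the triples up to $t$ that would have received such a reservation.

For a fixed type and shocks, those arrival times lie in a translate of the interval during which she buys $x$ in the miniature. Thus $H_\infty\le M$. For $\beta>0$, the process $\exp(\beta Y_t-(e^\beta-1)H_t)$ is a supermartingale. Taking $e^\beta=(1+5\gamma)/(1+4\gamma)$ gives
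$$\Pr\big(Y_\infty>(1+5\gamma)\eta s_x,\ M\le(1+4\gamma)\eta s_x\big)\le e^{-\Omega(\gamma^2\eta s)}.$$
A union bound proves the claim.

On the event of Claim 2, there are at most $(1-\epsilon/4)s_x$ priced reservations of $x$ in total. By Lemma A.1, there are at most $\epsilon s_x/4$ unpriced ones. All reservations are therefore honored, and Claim 1 completes the proof.

**Part (iii).** Let $x$ and $y$ have $s$ units each, and let $N=3s$. Agents who accept only $x$ arrive at Poisson rate $s$, as do agents who accept only $y$. Flexible agents with $x\sim y\succ o$ arrive at rate $\sqrt s$.

With probability bounded away from zero, by time $1/2$ at least $2\sqrt s/5$ flexible agents have arrived and both other counts are within $\sqrt s$ of $s/2$. Condition on such a history and on the mechanism's choices so far. Say that $x$ has received at least as many flexible agents as $y$.

By the central limit theorem, with conditional probability bounded away from zero, the counts at time 1 satisfy
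$$s-\tfrac{\sqrt s}{5}<n_{x\text{ only}}\le s-\tfrac{\sqrt s}{10},\qquad n_{y\text{ only}}\le s-3\sqrt s,\qquad n_{\text{flexible}}\le2\sqrt s.$$
The benchmark's capacities are at least $s-\sqrt s/10$, so it gives all these agents a first choice. The mechanism either left an early flexible agent unmatched or gave $x$ to at least $\sqrt s/5$ of them. In the second case it cannot serve all the agents who accept only $x$. ∎
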